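# A Short Convergence Proof for Discretization Methods in Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reemtsen proved that a class of discretization methods converges for nonlinear semi-infinite programs with continuous data and a compact index set. His assumptions are that the grids are nested and become dense, and that the first discretized problem has a bounded level set at some feasible point of the original problem. We give a short proof of this theorem under the same assumptions. One auxiliary function, the supremum of all constraints which the method ever uses, reduces the theorem to the fact that a closed set containing almost all terms of a sequence contains its accumulation points. No moduli of continuity, no comparison of two iterates, and no limits of the selected grid points are needed.

**Key Words.** Semi-infinite programming, nonlinear programming, discretization, exchange methods, outer approximation.

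## 1. Introduction

Let $A\subseteq\mathbb R^n$ be closed, let $B\subseteq\mathbb R^s$ be compact, and let $f:A\to\mathbb R$ and $g:A\to C(B)$ be continuous, where $C(B)$ carries the supremum norm $\|\cdot\|_B$. We write $g(a,x)$ for the value of $g(a)$ at $x$. Every $D\subseteq B$ determines a closed set

$$M(D):=\{a\in A\mid g(a,x)\le 0\text{ for all }x\in D\}$$

and a problem

$$P[D]:\quad\text{minimize } f(a)\text{ subject to } a\in M(D).$$

The infimum in $P[D]$ is denoted by $\mu(D)$, and a solution is a point of $M(D)$ at which it is attained.

Reemtsen (Ref. 1) approximates $P[B]$ by problems $P[D_k]$ with increasing sets $D_k$. In each step, he adds at least one point at which the constraint function of the current iterate is largest on a prescribed grid. This scheme includes the full-grid method and the exchange method. The latter goes back to the first algorithm of Remez (see Ref. 2), to Kelley (Ref. 3), and to Blankenship and Falk (Ref. 4). The combination with grid refinement comes from Ref. 5; see Refs. 6 and 7 for later developments.

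The main result of Ref. 1 is its Theorem 2.1 on the convergence of this scheme. The only difficulty is to show that accumulation points of the iterates lie in $M(B)$, and two arguments are customary for such statements.

The first compares two nearby iterates, the later of which satisfies the constraint generated by the earlier one, and controls the error by uniform continuity. It is used in Ref. 2 and, more recently, in Lemma 2 of Ref. 8. The proof in Ref. 1 is of this type and needs a second modulus of continuity for the grids.

The second argument, the shortest known to us, passes to a further subsequence along which the selected points of $B$ also converge. It then evaluates $g$ at the limit pair in two ways. An instance, for a convex variant of the exchange method, is the third step in the proof of Lemma 3.4 in Ref. 9.

Both arguments have to take a limit in a constraint which changes from one iteration to the next. In Section 2, we avoid this by bounding all these constraints by their supremum before any limit is taken. What remains are closed conditions on a single iterate. One of them expresses that accumulation points satisfy all generated constraints, an observation which is standard for outer approximation methods (cf. Ref. 10, Chapter II). Suprema of cuts are also familiar objects in cutting-plane theory. Our contribution is only their use to remove the limit argument.

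For completeness, Section 3 treats the companion theorem of Ref. 1 on linear problems, where inactive constraints may be dropped under an anticycling condition.

## 2. Discretization Method

The assumptions and the algorithm are those of Ref. 1. For $a_0\in A$ and $D\subseteq B$, put

$$L(a_0,D):=\{a\in M(D)\mid f(a)\le f(a_0)\},\qquad h(D,B):=\sup_{x\in B}\inf_{y\in D}\|x-y\|_\infty .$$

**Assumption A1.** The sets $B_0\subseteq B_1\subseteq\cdots\subseteq B$ are compact, and $h(B_k,B)\to0$.

**Assumption A2.** For some $a_0\in M(B)$, the closed set $L(a_0,B_0)$ is bounded.

By A1, the union of the $B_k$ is dense in $B$. As Step 2 below presupposes, $B_1$ is nonempty.

**Algorithm 2.1.**

Step 0. Start with $k:=0$ and $D_0:=B_0$.

Step 1. Let $\hat a_k$ be any solution of $P[D_k]$.

Step 2. Let $x_k$ maximize $g(\hat a_k,\cdot)$ on $B_{k+1}$, and take any set $D_{k+1}$ with $D_k\cup\{x_k\}\subseteq D_{k+1}\subseteq B_{k+1}$.

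Step 3. Increase $k$ by one and return to Step 1.

Step 2 is always possible, since $B_{k+1}$ is compact and contains $D_k$.

**Theorem 2.1** (Ref. 1). Suppose that A1 and A2 hold. Then every run of Algorithm 2.1 has the following properties.

(a) The problems $P[B]$ and $P[D_k]$, $k\ge0$, are solvable.

(b) $\mu(D_k)\le\mu(D_{k+1})\le\mu(B)$ for all $k$, and $\mu(D_k)\to\mu(B)$.

(c) The sequence $\{\hat a_k\}$ has an accumulation point, and all of its accumulation points solve $P[B]$.

(d) If $P[B]$ has only one solution, then $\{\hat a_k\}$ converges to it.

**Proof.** For $B_0\subseteq D\subseteq B$, solving $P[D]$ means minimizing $f$ on $L(a_0,D)$. This set contains $a_0$ and is a closed subset of the compact set $L(a_0,B_0)$. Hence (a) holds, and $\{\hat a_k\}$ stays in $L(a_0,B_0)$ and has an accumulation point. The inequalities in (b) follow from $D_k\subseteq D_{k+1}\subseteq B$.

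Now define

$$\varphi(a):=\sup\Big\{g(a,y)\;\Big|\; y\in\bigcup_{m\ge0}D_m\Big\},\qquad a\in A.$$

This function is finite, and it is continuous because $|\varphi(a)-\varphi(a')|\le\|g(a)-g(a')\|_B$. Fix $m$. For every $k\ge m$, the point $a=\hat a_k$ satisfies

$$a\in M(D_m),\qquad g(a,x)\le\varphi(a)\ \text{ for all }x\in B_m,\qquad f(a)\le\mu(B). \tag{1}$$

Here, the middle condition holds since $g(\hat a_k,x)\le g(\hat a_k,x_k)$ and $x_k\in D_{k+1}$ by Step 2.

The conditions (1) define a closed set which does not depend on $k$. So any accumulation point $\tilde a$ of $\{\hat a_k\}$ satisfies (1), and it does so for every $m$. The first condition gives $\varphi(\tilde a)\le0$. The second then gives $g(\tilde a,\cdot)\le0$ on the dense set $\bigcup_m B_m$, and hence on $B$. By the third, $\tilde a$ solves $P[B]$. This proves (c).

The monotone sequence $\mu(D_k)=f(\hat a_k)$ accumulates at $f(\tilde a)=\mu(B)$, which completes (b). Finally, (d) follows from (c), since a sequence in a compact set with only one accumulation point converges. $\square$

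**Remark 2.1.** For comparison, we adapt the second argument of Section 1 to Algorithm 2.1. One chooses a subsequence with $\hat a_{k(i)}\to\tilde a$ and thins it out so that also $x_{k(i)}\to\tilde x\in B$. After checking that $g$ is jointly continuous, one obtains for $x\in\bigcup_m B_m$

$$g(\tilde a,x)=\lim_i g(\hat a_{k(i)},x)\le\lim_i g(\hat a_{k(i)},x_{k(i)})=g(\tilde a,\tilde x)=\lim_i g(\hat a_{k(i+1)},x_{k(i)})\le0 .$$

This is already much shorter than the proof in Ref. 1. It still needs a second compactness argument, joint continuity, and the pairing of $x_{k(i)}$ with a later iterate. In our proof, the continuity of $\varphi$ replaces all three.

**Remark 2.2.** These ingredients are not hidden elsewhere in the proof. Let $B$ be any topological space, let $g(a,x)$ be continuous in each variable separately, let the $B_k$ be nonempty finite nested sets with dense union, and assume A2. Then the same proof gives (a)–(d) whenever $\varphi$ is finite and continuous.

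This is automatic if $A=\mathbb R^n$, each $g(\cdot,x)$ is convex, and each $g(a,\cdot)$ is bounded above, because a finite convex function on $\mathbb R^n$ is continuous. An example is $g(a,x)=ax-x^2$ with $A=B=\mathbb R$, where $B$ is not compact and $\|g(a)-g(a')\|_B=\infty$ for $a\ne a'$. For other results on unbounded index sets, see Ref. 11.

**Remark 2.3.** The regularized version (Theorem 2.2 of Ref. 1) follows as it does there. If $P[B]$ has a solution $\hat a$ with $\|\hat a\|_\infty\le C$, replace $A$ by $\{a\in A\mid\|a\|_\infty\le C\}$. Then A2 holds with $a_0=\hat a$, the value $\mu(B)$ is unchanged, and every solution of the new problem solves the old one.

## 3. Linear Case

Now let $A=\mathbb R^n$, $f(a)=c^Ta$, and $g(a,x)=a^Tv(x)-b(x)$, with $v$ and $b$ continuous on $B$. We write $E(a,D):=\{x\in D\mid g(a,x)=0\}$ for the set of active points.

**Assumption A3.** The sets $G_0\subsetneq G_1\subsetneq\cdots\subseteq B$ are finite, and $h(G_i,B)\to0$.

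**Algorithm 3.1.**

Step 0. Take numbers $\delta_i\ge0$ with $\delta_i\to0$. Start with $k:=0$, $i:=1$, and $D_0:=G_0$.

Step 1. Let $\hat a_k$ be a solution of $P[D_k]$.

Step 2. As long as $g(\hat a_k,\cdot)\le\delta_i$ on $G_i$, put $\tilde a_i:=\hat a_k$ and increase $i$ by one. Once there is an $x_k\in G_i$ with $g(\hat a_k,x_k)>\delta_i$, take a set $D_{k+1}$ with $E(\hat a_k,D_k)\cup\{x_k\}\subseteq D_{k+1}\subseteq G_i$.

Step 3. Increase $k$ by one and return to Step 1.

If Step 2 never ends for some $k$, we regard $\{D_k\}$ and $\{\hat a_k\}$ as constant from that index on. The anticycling condition of Ref. 1 is the following.

(S) While $i$ keeps a fixed value, $f(\hat a_k)=f(\hat a_{k-1})$ does not hold for infinitely many consecutive $k$.

The next proof keeps the outline of the one in Ref. 1. It dispenses with the Kuhn–Tucker theorem and with the estimates borrowed there from the nonlinear case.

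**Theorem 3.1** (Ref. 1). Suppose that A3 holds, that A2 holds with $B_0=G_0$, and that Algorithm 3.1 obeys (S). Then (a) and (b) of Theorem 2.1 are true, and so are (c) and (d) with $\{\tilde a_i\}$ in place of $\{\hat a_k\}$.

**Proof.** As before, $P[B]$ and $P[D_0]$ are solvable. Let $\hat a_k$ solve $P[D_k]$. Since $D_k$ is finite, $M(D_k)$ and $M(E(\hat a_k,D_k))$ coincide near $\hat a_k$. Thus $\hat a_k$ is a local, and by convexity a global, solution of $P[E(\hat a_k,D_k)]$. The linear program $P[D_{k+1}]$ is therefore bounded below by $\mu(D_k)$. It has the feasible point $a_0$, so it is solvable. This gives (a) and the inequalities in (b).

If $i$ stayed fixed forever, all $D_k$ would be subsets of the finite set $G_i$. The monotone sequence $\{\mu(D_k)\}$ would then become constant, contrary to (S). Hence all $\tilde a_i$ are defined, and

$$f(\tilde a_i)\le\mu(B),\qquad g(\tilde a_i,x)\le\delta_i\quad\text{for }x\in G_m,\ m\le i. \tag{2}$$

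Let $p(u)$ be the largest of the numbers $c^Tu$ and $u^Tv(x)$, $x\in G_0$. For $u\ne0$ we have $p(u)>0$, since otherwise $L(a_0,G_0)$ would contain the ray $a_0+tu$, $t\ge0$. By continuity and positive homogeneity, $p(u)\ge\gamma\|u\|_2$ for some $\gamma>0$. The numbers $p(\tilde a_i)$ are bounded above by (2) with $m=0$, so $\{\tilde a_i\}$ is bounded.

By (2), any accumulation point $\tilde a$ satisfies $f(\tilde a)\le\mu(B)$ and $g(\tilde a,\cdot)\le0$ on the dense set $\bigcup_mG_m$. So it solves $P[B]$, which gives (c) and (d). Each $f(\tilde a_i)$ is one of the values $\mu(D_k)$. Hence $\sup_k\mu(D_k)\ge f(\tilde a)=\mu(B)$, which completes (b). $\square$

## 4. Conclusions

We have proved Reemtsen's convergence theorem under its original assumptions A1 and A2. Each rule of Algorithm 2.1 supplies one closed condition in (1). Keeping old constraints gives the first, adding a maximizer on the grid gives the second, and solving a relaxation gives the third. Together with the density of the grids, these conditions force every accumulation point to be optimal.

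## References

1. REEMTSEN, R., *Discretization Methods for the Solution of Semi-Infinite Programming Problems*, Journal of Optimization Theory and Applications, Vol. 71, pp. 85–103, 1991.
2. CHENEY, E. W., *Introduction to Approximation Theory*, McGraw-Hill, New York, 1966.
3. KELLEY, J. E., *The Cutting-Plane Method for Solving Convex Programs*, Journal of the Society for Industrial and Applied Mathematics, Vol. 8, pp. 703–712, 1960.
4. BLANKENSHIP, J. W., and FALK, J. E., *Infinitely Constrained Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 19, pp. 261–281, 1976.
5. REEMTSEN, R., *Modifications of the First Remez Algorithm*, SIAM Journal on Numerical Analysis, Vol. 27, pp. 507–518, 1990.
6. REEMTSEN, R., *Some Outer Approximation Methods for Semi-Infinite Optimization Problems*, Journal of Computational and Applied Mathematics, Vol. 53, pp. 87–108, 1994.
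7. REEMTSEN, R., and GÖRNER, S., *Numerical Methods for Semi-Infinite Programming: A Survey*, Semi-Infinite Programming, Edited by R. Reemtsen and J.-J. Rückmann, Kluwer, Dordrecht, pp. 195–275, 1998.
8. HARWOOD, S. M., PAPAGEORGIOU, D. J., and TRESPALACIOS, F., *A Note on Semi-Infinite Program Bounding Methods*, arXiv:1912.01763, 2019.
9. SCHMID, J., and POURSANIDIS, M., *Approximate Solutions of Convex Semi-Infinite Optimization Problems in Finitely Many Iterations*, arXiv:2105.08417, 2021.
10. HORST, R., and TUY, H., *Global Optimization: Deterministic Approaches*, Springer-Verlag, Berlin, 1990.
11. JUNGEN, D., DJELASSI, H., and MITSOS, A., *Adaptive Discretization-Based Algorithms for Semi-Infinite Programs with Unbounded Variables*, Mathematical Methods of Operations Research, doi:10.1007/s00186-022-00792-y, 2022.
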